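# A Sharp Converse to the Averaging Bound for Deterministic Votes with Benign Extra Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaging bound of Langford, Seeger and Megiddo charges a uniform vote over $N$ out of $n$ hypotheses a complexity of $\ln(n/N)$. We ask whether every deterministic learner limited to $N$ voters must pay it. We assume that a fixed fraction $p$ of the hypotheses has zero true error. We also let an adversary insert extra examples into the i.i.d. sample, provided that $pn$ of these hypotheses stay consistent. The averaging bound survives such insertions.

In this model we find the minimax error, with its leading constant, for $m\ge \ln^2 n$ examples and a fixed small failure probability. Up to $O(\ln\ln n)/m$, it is $\ln(n/N)/m$ when $p<1/2$ and $\max\{0,\ln(n/N^2)\}/m$ when $p>1/2$. Without insertions, we prove the first lower bound for rules that see only the posterior, and a much weaker bound, of iterated-logarithm type, for all deterministic learners.

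## 1. Introduction

Many learning methods predict with a vote of hypotheses. Bayesian classification polls the whole posterior, boosting polls a short list, and a Bayes point classifier [8] replaces the poll by one representative. A basic question is how much accuracy depends on the size of the vote.

The Occam's razor bound [3] and the margin bound [15] both charge $\ln n$ for a space of $n$ hypotheses. Langford, Seeger and Megiddo [10] reduced this charge to $\ln n-H(Q)$, where $H(Q)$ is the entropy of the voting weights. They concluded that a learner should spread its vote as widely as it can.

An upper bound cannot show that this advice is needed. Suppose that a third of the hypotheses are perfect. One consistent hypothesis drawn at random then has expected error $O(1/m)$ after $m$ examples, however large $n$ is. A carefully designed deterministic choice might do equally well, in which case the entropy term would be an artifact of the analysis.

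We settle this question for noise-free data in a model that reflects a property of all three bounds. They hold for all votes at once, so they remain valid when an adversary adds harmless examples to the sample. Suppose we require the same robustness of a deterministic learner, and that a fixed fraction $p$ of the hypotheses is perfect. For $p<1/2$, the complexity $\ln n-\ln N$ is unavoidable for every learner with $N$ voters. For $p>1/2$, it can be beaten, and the optimal complexity is the positive part of $\ln n-2\ln N$. Both statements are sharp in the leading constant.

For unaltered i.i.d. samples our results are less complete. We obtain the full term $\ln(n/N)$ only for rules that depend on the posterior alone. For arbitrary deterministic learners with a bounded number of voters, we show only that the required sample size grows at least like $\log^* n$.

The paper has four further parts:

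1. The model and the earlier bounds (Section 2).
2. The converse and its proof, beginning with a simple special case (Section 3).
3. Consequences for sparse votes and Bayes points (Section 4).
4. The questions that remain (Section 5).

## 2. The setting and earlier results

### 2.1 The setting

The hypothesis space $\mathcal H$ consists of $n\ge2$ binary classifiers, which we identify with $[n]=\{1,\dots,n\}$. The *error set* of a labeled example is the set $z\subseteq[n]$ of hypotheses that misclassify it.

A *vote* is a probability vector $Q$ on $[n]$, and its *voters* are the hypotheses of positive weight. Its margin on an example is $1-2Q(z)$. Its true error under a distribution $D$ is
$$e_D(Q)=\Pr_D\,[\,Q(z)\ge 1/2\,].$$

The sample $S$ is a sequence of $m$ independent examples from $D$. The *version space* of a sequence is the set of hypotheses consistent with it. An *$N$-vote learner* is a deterministic map from finite sequences of examples to votes with at most $N$ voters. The weights are arbitrary and the voters need not be consistent. The learner may know $\mathcal H$ and all numerical parameters.

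The lower bounds use the *coordinate class* $h_i(x)=x_i$ on $\{-1,1\}^n$, which is also the class in the toy example of [10]. Every $z\subseteq[n]$ is the error set of some example for this class. We fix one such example for each $z$ and identify the two.

### 2.2 Quantities used in the bound

A hypothesis is *perfect* if its true error is zero. We call $D$ *$p$-admissible* if at least $pn$ hypotheses are perfect.

A sequence $S'$ is a *$p$-benign extension* of $S$ if it contains $S$ as a subsequence and at least $pn$ perfect hypotheses are consistent with it. The extension may depend on $S$, on $D$ and on the learner. The learner is not told which examples were inserted. Adversaries that only insert correctly labeled examples have been studied in [2, 12].

The *minimax error* $\mathcal E_{p,\delta}(n,N,m)$ is the infimum of all $\epsilon$ with the following property. Every space of $n$ hypotheses has an $N$-vote learner such that, for every $p$-admissible $D$, with probability at least $1-\delta$ over $S$, the learner's output on every $p$-benign extension of $S$ has error at most $\epsilon$.

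For an integer $J\ge2$, put
$$\epsilon_J=1-J^{-1/m}\le \frac{\ln J}{m}.$$
In our constructions an example *strikes* some of the indices $1,\dots,J$. An index *survives* if no example of $S$ strikes it. If all strikes are independent with probability $\epsilon_J$, then the indices survive independently with probability $1/J$. In that case at least one survives with probability at least $1-1/e$, and exactly one survives with probability at least $1/e$.

### 2.3 Earlier results

The bound whose converse we seek is the following.

**Theorem 1 (Averaging bound [10]).** *With probability at least $1-\delta$ over $S$, every vote $Q$ and every $\theta\in(0,1]$ satisfy*
$$e_D(Q)\le \Pr_S[\,1-2Q(z)\le\theta\,]+O\!\left(\sqrt{\frac{\theta^{-2}(\ln n-H(Q))\ln m+\ln m+\ln\delta^{-1}}{m}}\right).$$

For consistent voters the square root disappears. We use a standard form of a bound of McAllester [14].

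**Theorem 2 (Noise-free PAC-Bayes).** *With probability at least $1-\delta$ over $S$, every nonempty set $B$ of hypotheses consistent with $S$ has mean true error at most*
$$\frac{\ln (n/|B|)+\ln\delta^{-1}}{m}.$$
*The uniform vote over $B$ has error at most twice this.*

To see this, note that $\frac1n\sum_{h\text{ consistent}}e^{m e_D(h)}$ has expectation at most one, and apply the inequalities of Markov and Jensen.

Taking $B$ to be the version space of a $p$-benign extension gives the complexity $\ln(1/p)$. Thus the full average, and also a single consistent hypothesis drawn at random after the extension is fixed, have guarantees that do not depend on $n$.

Later work has sharpened margin bounds (see [9] for a recent result) and shown them to be nearly tight [7]. The lower bounds of [7] exhibit either one vote that overfits or a problem that is hard for all learners. We need a problem that is easy for the full average and hard for a given, arbitrary, deterministic sparse learner. Gaps between deterministic and randomized procedures are known in multi-distribution learning [11] and in adaptive data analysis [4]. We know of no earlier result of this kind for the entropy term.

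## 3. A converse to the averaging bound

We begin with a special case that needs no inserted examples. With a uniform prior and noise-free labels, the posterior is uniform on the version space. A *posterior rule* is a deterministic map that assigns to each nonempty finite set $V\subseteq\mathbb N$ of coordinate hypotheses a vote with at most $N$ voters, all in $V$. It receives the version space but is not told $\mathcal H$.

**Theorem 3 (Special case).** *Let $p\in(0,1)$ and $J=\lfloor(1-p)n/N\rfloor\ge2$. For every posterior rule and every $m$, there are a space $\mathcal H$ of $n$ coordinate hypotheses and a $p$-admissible $D$ with the following property. With probability at least $1/e$ over an unaltered sample, the rule has error at least $\epsilon_J$.*

For large $m$ this error is about $(\ln(n/N)+\ln(1-p))/m$, which has the entropy term of Theorem 1. A learner that knows $\mathcal H$ and sees the individual examples has far more options. The main theorem covers all such learners.

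**Theorem 4 (Main theorem).** *Let $p\in(0,1)$, $p\ne1/2$, and $0<\delta\le|p-1/2|/7$. Define*
$$
\begin{array}{lll}
\kappa=\ln(n/N), & \lambda=\ln\ln(16n/N) & \text{if } p<1/2,\\[2pt]
\kappa=\max\{0,\ln(n/N^2)\},\quad & \lambda=\ln\ln(16n) & \text{if } p>1/2.
\end{array}
$$
*There is a constant $C=C(p,\delta)$ such that, for all $n\ge2$, $1\le N\le n$ and $m\ge1$, the minimax error of deterministic $N$-vote learners under $p$-benign extensions satisfies*
$$1-\exp\!\left(-\frac{\kappa-C\lambda}{m}\right)\;\le\;\mathcal E_{p,\delta}(n,N,m)\;\le\;\frac{\kappa+C\lambda}{m}.\tag{1}$$

In particular, $m\,\mathcal E_{p,\delta}(n,N,m)=\kappa+O(\lambda)$ whenever $m\ge\kappa^2$.

The two lower bounds use different numbers of insertions. The bound with $\ln(n/N^2)$ holds for every $p<1$ and inserts only $O(N\ln^3n)$ examples, however large $m$ is. The bound with $\ln(n/N)$ may insert exponentially many. One insertion suffices for it if the learner depends on the data only through the version space.

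Some dependence on $n$ remains even when nothing is inserted and the learner is unrestricted.

**Theorem 5 (Unaltered samples).** *Let $p\in(0,1)$. Put $u_1=\lceil 4m/(1-p)\rceil\, N(2m)^m$ and $u_{i+1}=4^{u_i}$, and suppose $n\ge u_{2m}$. For every $N$-vote learner on the coordinate class there is a $p$-admissible $D$ such that, on every sample of size $m$ from $D$, the learner has error at least $1/2$.*

For fixed $N$ and $p$, error below $1/2$ therefore requires $\Omega(\log^*n)$ examples.

### 3.1 Proof of the special case

Put $v=n-(J-1)N$. For every $v$-element set $V\subseteq[d]$, choose an $N$-element set $B(V)\subseteq V$ that contains the rule's voters. By counting, some set $G$ equals $V\setminus B(V)$ for at least $\binom dv/\binom d{v-N}$ sets $V$. As $d\to\infty$, this number has order $d^N$.

If no $J$ of the corresponding sets $B(V)$ were pairwise disjoint, they would all meet one set of fewer than $JN$ points. There would then be at most $JNd^{N-1}$ of them. So for large $d$ there are disjoint sets $B_1,\dots,B_J$ with $B(G\cup B_j)=B_j$ for every $j$.

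Let $\mathcal H=G\cup B_1\cup\dots\cup B_J$, which has $n$ elements. An example strikes each index independently with probability $\epsilon_J$, and its error set is the union of the struck sets $B_j$. The $n-JN\ge pn$ hypotheses in $G$ are perfect. If $j$ is the only survivor, the version space is $G\cup B_j$. All the voters then lie in $B_j$, so the vote errs whenever $j$ is struck. ∎

### 3.2 Proof of main theorem

We prove two lower bounds and two upper bounds.

The first lower bound uses the fact that a sparse vote carries little information about the version space. This lets us couple the vote with a set of perfect hypotheses that is independent of it. The coupling is a one-sided form of Marton's coordinate-by-coordinate construction [13].

**Lemma 6.** *Let $p<1/2$, and put*
$$\eta=\frac{1/2-p}{8},\qquad \ell=N\ln\frac{9n}{\eta N},\qquad J=\left\lfloor\frac{16\eta^3n}{\ell}\right\rfloor .$$
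*Suppose $J\ge2$. For every $N$-vote learner on the coordinate class there is a $p$-admissible $D$ such that, with probability greater than $(1/2-p)/7$, some $p$-benign extension of $S$ yields error at least $\epsilon_J$.*

*Proof.* For $V\subseteq[n]$, list all examples disjoint from $V$ in a fixed order, and let $S_V$ be this list repeated $m$ times. Every sequence of $m$ examples disjoint from $V$ is a subsequence of $S_V$. Let $f(V)$ be the learner's vote on $S_V$.

*Rounding.* Put $K=\lceil N/\eta\rceil$. Let $a(V)$ be $f(V)$ with each weight rounded down to a multiple of $1/K$. This removes total weight at most $\eta$. Since $\eta\le1/16$, the number of possible values of $a(V)$ is at most
$$\binom nN\binom{K+N}{N}\le\left(\frac{en}{N}\right)^N\left(e\,(2+1/\eta)\right)^N\le e^{\ell}.$$

*Choosing a product measure.* For $\pi\in[0,p+2\eta]^n$, let $\mu_\pi$ be the law of a random set that contains each $h$ independently with probability $\pi_h$. Let $w=E_{V\sim\mu_\pi}\,a(V)$, which is continuous in $\pi$. By Brouwer's theorem we can choose $\pi$ so that
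$$\pi_h=\max\{0,\;p+2\eta-\eta n w_h\}\quad\text{for all }h.$$
Since $\sum_h w_h\le1$ and $p+2\eta<1/2$, this gives
$$\sum_h\pi_h\ge(p+\eta)n,\qquad\text{and}\qquad w_h\le\frac1{2\eta n}\ \text{ whenever }\pi_h>0.\tag{2}$$

*The coupling.* Draw $a_1,\dots,a_J$ independently from the law of $a(V)$ under $\mu_\pi$. Independently, draw $\xi$ uniformly from $[0,1]^n$.

Build a set $V_j$ by deciding $h=1,\dots,n$ in turn. Let $q_{j,h}$ be the $\mu_\pi$-probability that $h\in V$, given $a(V)=a_j$ and the decisions already made. Put $h$ into $V_j$ exactly when $\xi_h<q_{j,h}$. Then $V_j$ has law $\mu_\pi$, and $a(V_j)=a_j$ almost surely.

Let $u=p+3\eta$ and $U=\{h:\xi_h<u\}$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. Since $\pi_h\le u-\eta$, Pinsker's inequality gives
$$\mathrm{kl}(q\,\|\,\pi_h)\ge2(q-\pi_h)^2\ge8\eta\,(q-u)_+ .$$
By the chain rule [5], $\sum_hE\,\mathrm{kl}(q_{j,h}\|\pi_h)=I(V_j;a_j)\le\ell$. Hence
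$$E\,|V_j\setminus U|=\sum_hE\,(q_{j,h}-u)_+\le\frac{\ell}{8\eta}.\tag{3}$$

*Good indices.* Let $W_j=U\cup\bigcup_{l\ne j}V_l$. Call $j$ *good* if $f(V_j)$ gives weight less than $1/2$ to $W_j$ and $|V_j\cap U|\ge pn$.

The set $W_j$ is a function of $\xi$ and of the $a_l$ with $l\neq j$, so it is independent of $a_j$. By (2) and (3),
$$E\big[f(V_j)(W_j)\big]\le\eta+E\,w(W_j)\le\eta+u+\frac{J\ell}{16\eta^2n}\le\frac12-3\eta .$$
By Markov's inequality, the first condition holds with probability at least $6\eta$.

We have $4\le\ell\le8\eta^3n$, the upper bound because $J\ge2$. Chebyshev's inequality with (2), and Markov's inequality with (3), now give
$$\Pr\big[|V_j|<(p+\eta/2)n\big]\le\frac1{\eta^2n}\le2\eta,\qquad \Pr\big[|V_j\setminus U|>\eta n/2\big]\le\frac{\ell}{4\eta^2n}\le2\eta .$$
So each index is good with probability at least $2\eta$.

*The distribution.* An example from $D$ strikes each index independently with probability $\epsilon_J$. Its error set is the complement of
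$$U\cup\bigcup_{l\text{ not struck}}V_l .$$
Every hypothesis in $U$ is perfect.

Suppose that a good index $j$ survives. Every example of $S$ is then disjoint from $V_j$, so $S_{V_j}$ is a $p$-benign extension. On it the learner outputs $f(V_j)$. A test example that strikes $j$ is misclassified by every hypothesis outside $W_j$, and hence by this vote. Its error is therefore at least $\epsilon_J$.

The strikes are independent of $(\xi,a_1,\dots,a_J)$. So a first survivor exists and is good with probability at least $(1-1/e)\,2\eta>(1/2-p)/7$. Some fixed value of $(\xi,a_1,\dots,a_J)$ attains at least this probability. It has a good index, so $|U|\ge pn$ and $D$ is $p$-admissible. ∎

If the learner depends only on the version space, inserting the single example $[n]\setminus V_j$ has the same effect as presenting $S_{V_j}$.

When $p>1/2$, a vote that is independent of the perfect set is typically still correct, so we need a different argument. We hide the real sample among decoy samples, and then use the decoys to steer the learner.

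**Lemma 7.** *Let $p\in(0,1)$, $T=\lceil128N\ln n\rceil$ and $J=\lfloor(1-p)n/(TN)\rfloor\ge2$. For every $N$-vote learner on the coordinate class there is a $p$-admissible $D$ with the following property. With probability greater than $1/4$, some $p$-benign extension of $S$ with at most $320\,T\ln^2n$ inserted examples yields error at least $\epsilon_J$.*

*Proof.* Write $\epsilon=\epsilon_J$, $q=1/(20\ln J)$ and $\tau=\min\{1,\epsilon/q\}$.

Given $N$-element sets $a_1,\dots,a_J\subseteq[n]$, define a distribution $D_a$ as follows. An example is *active* with probability $\tau$. An active example strikes each index independently with probability $\epsilon/\tau$, and an inactive one strikes none. The error set is the union of the struck sets $a_j$. Each index is thus struck with probability $\epsilon$, and $D_a$ is $p$-admissible.

Let $A_j$ be the event that $j$ survives. Then
$$\Pr[A_j]=\frac1J,\qquad \Pr[A_j\cap A_l]\le\frac{e^{1/5}}{J^2}\quad(j\ne l).\tag{4}$$
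For $\tau=1$ the events are independent. Otherwise $\epsilon<q<1/2$, and the second probability equals
$$(1-2\epsilon+\epsilon q)^m\le(1-\epsilon)^{2m}(1+4\epsilon q)^m .$$
This gives (4), since $m\epsilon\le\ln J$.

*Batches.* Let $\mu$ be a law on $N$-element sets. To generate a *$\mu$-batch*, draw $a_1,\dots,a_J$ independently from $\mu$, and draw $m$ examples from $D_a$ conditioned on $A_1$. Record the examples and which of them are active.

By symmetry, conditioning on $A_j$ gives the same law. Given $A_j$, the record is independent of $a_j$. The expected number of active examples in a batch is at most $m\tau\le20\ln^2J$.

*Merge* batches $B_1,\dots,B_T$ as follows. For $i=1,\dots,m$, list the $i$th example of every batch in which that example is active, and then one example with empty error set. The result contains each batch as a subsequence. Its length is $m$ plus the total number of active examples. Let $F(B_1,\dots,B_T)$ be an $N$-element set containing the learner's voters on the merged sequence.

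*A fixed point.* For independent $\mu$-batches, the law of $F$ is continuous in $\mu$. By Brouwer's theorem we can choose $\mu$ so that this law is $\mu$ itself. Independence of the batches gives
$$\sum_{b=1}^T I(B_b;F)\le H(F)\le N\ln n,$$
so $I(B_b;F)\le1/128$ for some $b$. By Pinsker's inequality, the law of $(B_b,F)$ is within total variation distance $1/16$ of the product of its marginals.

Call a pair $(B,a)$ *attainable* if some tuple of batches of positive probability has $B_b=B$, has $F=a$, and contains at most $320\,T\ln^2J$ active examples. By Markov's inequality, $(B_b,F)$ is attainable with probability at least $15/16$. So a $\mu$-batch and an *independent* $a\sim\mu$ form an attainable pair with probability at least $7/8$.

*The real sample.* Draw $a_1,\dots,a_J$ independently from $\mu$. Draw $S$ from $D_a$, recording which examples are active. Given $A_j$, the pair $(S,a_j)$ is attainable with probability at least $7/8$. By (4) and the Bonferroni inequality,
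$$\Pr\big[\text{some surviving } j \text{ has } (S,a_j)\text{ attainable}\big]\ge\frac78-\frac{e^{1/5}}2>\frac14 .$$

On this event, merging the witnessing batches gives an extension of $S$ on which all voters lie in $a_j$. They all err whenever $j$ is struck, so the error is at least $\epsilon$.

At most $JN$ hypotheses are imperfect, and each of the other $T-1$ batches makes at most $JN$ hypotheses inconsistent. Since $TJN\le(1-p)n$, the extension is $p$-benign. Finally, fix a value of $(a_1,\dots,a_J)$ that attains at least the average probability. ∎

The first upper bound applies the argument for Theorem 2 to tuples of voters, as in [10]. Confining the vote to a fixed block ensures that $\ln(n/N)$ is paid only once.

**Lemma 8.** *Let $p\in(0,1)$, $R=\lceil n/N\rceil$ and $k=\lceil\log_2(2+\ln R)\rceil$. Then*
$$\mathcal E_{p,\delta}(n,N,m)\le\frac{\ln R+2+2k\ln(1/p)+2\ln\delta^{-1}}{m}.$$

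*Proof.* Partition $[n]$ into $R$ nonempty blocks of size at most $N$. For any $p$-benign extension, some block has at least a fraction $p$ of consistent members. The learner outputs the uniform vote $Q$ over the consistent members of the first such block.

For a $k$-tuple $\mathbf h$ of hypotheses, let $e(\mathbf h)$ be the probability that at least one of them errs. Let $P$ be the law of $k$ independent uniform members of one uniformly chosen block. The variable
$$Z=E_{\mathbf h\sim P}\Big[e^{me(\mathbf h)}\,\mathbf 1\{\mathbf h\text{ is consistent with }S\}\Big]$$
has expectation at most one. So $Z\le1/\delta$ with probability at least $1-\delta$.

For every vote $Q$ that the learner can output on a benign extension of $S$, we have $P\ge (p^k/R)\,Q^k$ pointwise. We also have $E_{Q^k}\,e(\mathbf h)\ge(1-2^{-k})\,e_D(Q)$. Jensen's inequality now yields
$$Z\ge\frac{p^k}{R}\exp\big(m(1-2^{-k})\,e_D(Q)\big).$$
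Rearrange, using $(1-2^{-k})^{-1}\le1+2^{1-k}\le2$ and $2^{1-k}\ln R\le2$. ∎

The second upper bound has a smaller complexity term than Theorems 1 and 2. It combines a random averaging sampler (see [16]) with the tournaments of Erdős [6], in which every small set of vertices is beaten by a common vertex.

**Lemma 9.** *Let $g=p-1/2>0$ and $N\ge10g^{-2}\ln n$. Put $R=\lceil10n/(g^4N^2)\rceil$. Then*
$$\mathcal E_{p,\delta}(n,N,m)\le\frac{\ln(2R/\delta)}{m}.$$

*Proof.* Put $k=\lfloor g^2N/5\rfloor\ge1$ and $L=n/(g^2N)$. Since $k\ge g^2N/10$, we have $Rk\ge L$. Also $R\le n\le e^{g^2N/10}$, so $M=R\,8^k\le e^{g^2N}$.

*Committees.* A *committee* is a list of $N$ hypotheses, voting with equal weight per entry. It is *heavy* for $Y\subseteq[n]$ if at least half of its entries lie in $Y$.

Draw $M$ committees independently and uniformly. If $|Y|\le(1-p)n$, Hoeffding's inequality shows that each is heavy for $Y$ with probability at most $e^{-2g^2N}$. The probability that more than $L$ of them are heavy is at most
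$$\big(Me^{-2g^2N}\big)^{\lfloor L\rfloor+1}<e^{-n}.$$
There are at most $2^n$ sets $Y$. So we can fix $M$ indexed committees of which at most $L$ are heavy for any such $Y$.

*Tournaments.* Split the committees into $R$ groups of size $8^k$. On each group fix a tournament in which, for any $k$ vertices, some vertex beats them all. A random tournament fails to have this property with probability at most $8^{k^2}(1-2^{-k})^{8^k-k}<1$.

*The learner.* Let $Y$ be the complement of the version space. On a $p$-benign extension, $|Y|\le(1-p)n$, so some group contains at most $k$ committees that are heavy for $Y$. The learner takes the first such group and outputs the first committee in it that beats all of them.

A committee that misclassifies an example of $S$ is heavy for $Y$. Whatever the extension, the output therefore beats every committee of its group that errs on $S$. Call a committee with this property *eligible* for $S$.

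*The error.* Fix a group and $\epsilon\in(0,1)$. Call $S$ *bad* if some eligible committee $\sigma(S)$ of this group has true error above $\epsilon$. Let $\alpha=\Pr[S\text{ is bad}]$.

Take independent samples $S$ and $\tilde S$, and suppose both are bad. If $\sigma(S)$ erred on $\tilde S$ and $\sigma(\tilde S)$ erred on $S$, then each would beat the other, which is impossible. So one of the two committees makes no error on a sample that is independent of it. This shows that
$$\alpha^2\le2\alpha(1-\epsilon)^m,$$
and hence $\alpha\le2e^{-\epsilon m}$. A union bound over the $R$ groups completes the proof. ∎

It remains to assemble (1).

For $p<1/2$, Lemma 8 gives the upper bound. Lemma 6 gives the lower bound, because its value of $J$ satisfies $\ln J\ge\kappa-C\lambda$.

For $p>1/2$, Lemma 7 gives the lower bound in the same way. Lemma 9 gives the upper bound when $N\ge10g^{-2}\ln n$. For smaller $N$ we have $\ln n\le\kappa+C\lambda$, and by Theorem 2 it is enough to output one consistent hypothesis.

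If $J<2$ in Lemma 6 or Lemma 7, then $\kappa\le C\lambda$ and the lower bound is trivial. This proves Theorem 4. ∎

### 3.3 Proof for unaltered samples

We adapt the construction of blockers that Alon, Friedgut, Kalai and Kindler used for Levine's hat problem [1, Lemma 3.3].

**Lemma 10.** *Let $r,k,s$ be positive integers, $u_1=rk$, $u_{i+1}=4^{u_i}$ and $n\ge u_s$. For each $i\in[s]$, let $\Phi_i$ map the sets $(z_l)_{l\ne i}$ to a subset of $[n]$ of size at most $k$. Then there are sets $z_1,\dots,z_s\subseteq[n]$, each of size at most $2n/r$, such that $\Phi_i((z_l)_{l\ne i})\subseteq z_i$ for every $i$.*

*Proof.* Partition $[n]$ into $rk$ blocks of size at most $2n/(rk)$. Let $\mathcal Z$ consist of all unions of $k$ blocks. Its members have size at most $2n/r$, and every set of size at most $k$ lies in one of them. This settles the case $s=1$.

For $s>1$, replace each $\Phi_i$ with $i\ge2$ by the union of its values over all $z_1\in\mathcal Z$. The new maps do not depend on $z_1$. Their values have size at most $k'=k2^{rk}$, and $rk'\le u_2$. Induction gives $z_2,\dots,z_s$ that satisfy their conditions for every $z_1\in\mathcal Z$. Now choose $z_1\in\mathcal Z$ containing $\Phi_1(z_2,\dots,z_s)$. ∎

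To prove Theorem 5, take $s=2m$, $r=\lceil4m/(1-p)\rceil$ and $k=Ns^m$. Let $\Phi_i$ collect the learner's voters on all sequences of $m$ examples taken from $(z_l)_{l\ne i}$.

Apply Lemma 10, and let $D$ choose one of $z_1,\dots,z_s$ with a uniformly random index. The union of these sets has size at most $(1-p)n$, so $D$ is $p$-admissible. Every sample omits at least $m$ indices. For each omitted index $i$, all voters lie in $z_i$. The error is therefore at least $1/2$. ∎

## 4. Implications

### 4.1 Example

Consider the rule that votes over the first $N$ consistent hypotheses. It is easy to defeat: make the first $J$ blocks of $N$ hypotheses err independently, and make the rest perfect. That instance does not defeat a rule that chooses its voters by hashing the data. Theorem 4 shows how much any such device can achieve once benign insertions are allowed.

The table gives the leading term of $m$ times the error, for fixed $p$ and $\delta$ as in Theorem 4 and $m\ge\ln^2n$.

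| Deterministic learner | $p<1/2$ | $p>1/2$ |
|---|---|---|
| Best with one hypothesis | $\ln n$ | $\ln n$ |
| Best with $n^{1/4}$ voters | $\frac34\ln n$ | $\frac12\ln n$ |
| Best with $n^{3/4}$ voters | $\frac14\ln n$ | $O(1)$ |
| Vote over the whole version space | $O(1)$ | $O(1)$ |

### 4.2 Maximum entropy and sparse votes

Every vote supported on the version space has training margin one, so margin maximization does not distinguish among these votes. The maximum entropy criterion of [10] selects the uniform one.

Theorem 4 shows that this choice matters under benign insertions. When $p<1/2$, a deterministic learner can guarantee error $O(1/m)$ uniformly in $n$ only if it may use $\Omega(n)$ voters. This applies to boosting with a deterministic weak learner, where $N$ rounds give at most $N$ voters, and to any deterministic pruning of an ensemble. When $p>1/2$, the required number of voters drops to $n^{1/2+o(1)}$.

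A few random bits do not remove the cost. In Lemma 7 and Theorem 5 all voters err together. Both results therefore apply to a learner with $b$ private random bits, with $N$ replaced by $2^bN$, by collecting its voters over all values of the bits.

### 4.3 Bayes and Bayes point classifiers

It is observed in [10] that a single hypothesis inherits the averaging bound if it approximates the Bayes classifier well. Our results show that, for general hypothesis spaces, no deterministic rule can always find such a hypothesis. This remains true when almost all hypotheses are perfect.

Take $N=1$, a fixed $p<1$ and $m\ge\ln^2n$. A rule that sees only the posterior can be forced to have error $(\ln n-O(1))/m$ with constant probability on an unaltered sample (Theorem 3). Any deterministic rule can be forced to have error $(\ln n-O(\ln\ln n))/m$ with constant probability by $O(\ln^3n)$ benign insertions (Lemma 7). In both cases it does no better, to leading order, than the Occam's razor bound. Theorem 5 further rules out a sample size independent of $n$ even without insertions.

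These statements concern rules that return a member of $\mathcal H$. They do not exclude good Bayes points in spaces that are closed under averaging, such as linear classifiers, where a single hypothesis can itself be a dense vote.

## 5. Conclusion and Future Work

For deterministic learners on noise-free data with benign insertions, the benefit of a large vote is real, and we have determined it to leading order. The entropy term of the averaging bound is optimal when the guaranteed fraction of perfect hypotheses is below one half. Above one half, the logarithm of the number of voters counts twice. Several questions are not answered here:

1. For arbitrary deterministic learners on unaltered samples, we have only the iterated-logarithm lower bound. We do not claim that the rates of Theorem 4 hold there.
2. At $p=1/2$, Lemmas 7 and 8 leave a gap between $\ln(n/N^2)$ and $\ln(n/N)$.
3. Can the adversary of Lemma 6 be limited to polynomially many insertions against every learner?
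4. The learner of Lemma 9 uses exponentially many committees. Can it be made efficient?
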